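\documentclass{article}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Which Assignment-Dependent Priorities\\ Guarantee Stable Matchings?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{center}
\textbf{Abstract}
\end{center}

In the school choice model of Kitahara and Okumura (2025), the priority between two students depends on who else is admitted. We drop all of their axioms and ask which rules guarantee a stable matching. Call a rule online if the school can respect it after every application without recalling a rejected student. With arbitrary ties and acceptability, the online rules form the largest class that guarantees stability and contains ordinary priorities and two fixed two-seat rules. For strict rules under which everyone is acceptable, compatibility with ordinary schools alone already forces a rule to be online. It is then enough to inspect sets of at most $q+2$ students, where $q$ is the capacity. In the full model, recognizing online rules is PSPACE-complete for $q=3$. Some online rules admit no substitutable choice function. For example, deducting a point for each trait shared with an admitted student guarantees stability, for all distinct scores in $(0,1)$ and a given $q\geq 2$, exactly when there is one attribute, or there are two binary attributes and $q$ is even.

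\textbf{Keywords}: Controlled school choice; Assignment-dependent priority; Complementarity; Overlapping types; Stable matching

\textbf{JEL Classification Numbers}: C78; D47

\section{Introduction}

A school that cares about the composition of its class cannot always rank its applicants once and for all. An applicant may deserve priority because her group is rare in the class, because her group has just reached a critical mass, or because her twin has been admitted.

Kitahara and Okumura (2025) describe such a school by a priority order $\succsim^{J}$ for each set $J$ of admitted students. A rejected student has a justified complaint if she outranks an admitted student, given the rest of the class. Their axioms PD, WO and DC guarantee a stable matching. The axioms cover the first motive above, but exclude the other two. As the authors point out, they also prevent a school from balancing gender and ethnicity separately.

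We ask what their notion of stability itself requires. It is tempting to answer that it requires substitutability, since their proof passes through a substitutable choice function. The following example shows otherwise. A school has two seats and two pairs of twins as potential applicants, and it gives top priority to the twin of an admitted student. The twins are complements. However, any three applicants include one complete pair. If the school keeps that pair, nobody can ever complain, because a complaint replaces only one student. The outcome depends on the order of application, but no rejection needs to be reversed. We call a rule with this last property \textit{online}.

Our first result is that this property is exactly what is needed. A market of online schools has a stable matching. For every other rule, we construct a market with no stable matching in which each remaining school uses an ordinary priority, the twin rule above, or one fixed substitutable rule. This holds for arbitrary ties and arbitrary dependence of acceptability on $J$.

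Second, we determine how hard the property is to check. For strict rules under which everyone is acceptable, any failure appears in a market with at most two schools and $q+2$ students. In the full model, the problem is PSPACE-complete for schools with three seats.

Third, we apply the criterion to scoring rules outside the three axioms. With two types, we find all bonus schedules, monotone or not, that guarantee stability for all scores in $(0,1)$ without ties. With overlapping attributes, we find all cases in which the linear scoring rule does so. We also give a class of rules with ties that guarantees stability for arbitrary overlapping targets. Our results concern existence: strategy-proofness does not extend to all online rules, as shown in Section 6.

\section{Literature Review}

The closest study is Kitahara and Okumura (2025), whose model and stability notion we use. Theorem 1 extends their existence result and supplies a converse.

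Sotomayor (1999), Erdil and Kumano (2019) and Che et al. (2019) study substitutable choice correspondences. One half of their condition says that any rejections made from a set of applicants can be maintained when the set grows. The sufficiency part of Theorem 1 is the deferred acceptance argument of Gale and Shapley (1962) based on this idea, and we claim no novelty for it. The other half says that any acceptances can be maintained when the set shrinks. The twin rule violates it. More recent conditions for correspondences are given by Bando et al. (2025) and Bansal et al. (2026). Gui\~{n}az\'{u} et al. (2026) obtain pairwise stability when preferences contain a substitutable sub-preference. An online rule need not be consistent with any substitutable choice function.

For single-valued choice functions, Hatfield and Kojima (2008) derive a necessary condition for stability by adding one school with one seat. We use the same market in Theorem 2. It is insufficient in the full model (Example 2). Hatfield et al. (2021) impose conditions along sequences of offers, but their choice from a set does not depend on the order of the offers.

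Our constructions borrow three ideas from computer science. Subramanian (1994) treats matching markets as circuits. Arbiters, which select one of two competing signals, are standard in asynchronous circuits (Keller, 1974). The game in the proof of Theorem 3 follows the hardness proof for generalized reachability (Fijalkow and Horn, 2010). Chen et al. (2020) study the complexity of existence in a given market with diversity constraints, whereas Theorem 3 concerns a guarantee over all markets.

Finally, Kurata et al. (2017) and S\"{o}nmez and Yenmez (2022) handle overlapping types by counting each student toward one trait, and Echenique et al. (2026) use matroids. \c{C}elebi (2023) shows that evaluating attributes separately conflicts with substitutability. Theorem 4 finds a case where stability survives this conflict. Rios et al. (2024) study contingent sibling priorities under different stability notions.

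\section{Basic Model}

We write $X+a$ for $X\cup\{a\}$ and $X-a$ for $X\setminus\{a\}$.

A \textbf{rule} consists of a finite set $N$ of eligible students, a capacity $q\geq1$, and a weak order $\succsim^{J}$ on $(N\setminus J)\cup\{\emptyset\}$ for each $J\subseteq N$ with $|J|<q$. The alternative $\emptyset$ is an empty seat. A rule is \textbf{strict} if all these orders are linear, and \textbf{acceptant} if they rank every student strictly above $\emptyset$. A strict and acceptant rule is \textbf{ordinary} if its orders are restrictions of one order. Rules that differ only in the names of students are identified.

Let $X\subseteq A\subseteq N$ and $|X|\leq q$. We say that $X$ is \textbf{stable for} $A$ if

\begin{description}
\item[(S1)] $i\succsim^{X-i}\emptyset$ for all $i\in X$;
\item[(S2)] $i\succsim^{X-i}r$ for all $i\in X$ and $r\in A\setminus X$;
\item[(S3)] if $|X|<q$, then $\emptyset\succ^{X}r$ for all $r\in A\setminus X$.
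\end{description}

In that case, $X$ is also stable for every set between $X$ and $A$.

A \textbf{market} has finitely many students and schools. Each school uses a rule. Each student has a strictly ordered list of acceptable schools, at all of which she is eligible. A \textbf{matching} $\mu$ assigns each student to at most one school on her list, within the capacities. Let $D_{s}(\mu)$ be the set of students who list $s$ and weakly prefer it to their assignment. We say that these students \textbf{demand} $s$. The matching is \textbf{stable} if $\mu(s)$ is stable for $D_{s}(\mu)$ at every school $s$. Conditions (S1), (S2) and (S3) are individual rationality, fairness and non-wastefulness in Kitahara and Okumura (2025).

\begin{definition}
A \textbf{policy} assigns a set $H(h)$ to each sequence $h$ of distinct students in $N$ so that $H(h)$ is stable for the set of students in $h$, and $H(h,a)\subseteq H(h)+a$ for every $a$ not in $h$. A rule is \textbf{online} if it has a policy.
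\end{definition}

A choice function $C$ is substitutable if $C(A+a)\subseteq C(A)+a$ for all $A$ and $a$. If, in addition, $C(A)$ is always stable for $A$, then $C$ gives a policy that ignores the order of application. In particular, ordinary rules are online.

\begin{remark}
(Kitahara and Okumura (2025), Lemma 5 and Proposition 1) A rule satisfying PD, WO and DC has a substitutable choice function $C$ such that $C(A)$ is stable for every $A$. Hence it is online. This covers every rule that ranks students by a score plus a type-specific bonus that is non-increasing in the number of students of their own type in $J$.
\end{remark}

Two small rules play a special role below.

\paragraph*{Example 1}

The \textbf{twin rule} has $N=\{a,a',b,b'\}$ and $q=2$. The pairs of twins are $\{a,a'\}$ and $\{b,b'\}$. The order is $a,a',b,b',\emptyset$, except that with $J=\{i\}$, the twin of $i$ moves to the top. If $|A|\geq3$, the stable sets for $A$ are exactly the pairs of twins in $A$. Thus, keeping the first complete pair is a policy.

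No substitutable choice function selects stable sets for this rule. Each student is rejected from the triple consisting of herself and the other pair, so such a function would reject everyone from $N$.

The \textbf{veto rule} has $N=\{a,b,c\}$ and $q=2$. The order is $a,b,c,\emptyset$ if $a\notin J$, and $\emptyset,b,c$ if $a\in J$. The only stable set for $A$ is $\{a\}$ if $a\in A$, and $A$ otherwise. This choice is substitutable, so the rule is online.

\section{Mechanisms and Existence}

Given a policy $H_{s}$ for each school, consider the following version of student-proposing deferred acceptance (SPDA). In each round, one unmatched student applies to the best school on her list to which she has not yet applied. That school $s$ holds $H_{s}(h)$, where $h$ is its sequence of applicants so far. The process stops when no unmatched student can apply.

\begin{theorem}
For any rule, the following are equivalent.
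\begin{description}
\item[(i)] The rule is online.
\item[(ii)] A stable matching exists in every market where one school uses the rule and all other schools use online rules.
\item[(iii)] A stable matching exists in every market where one school uses the rule and each other school uses an ordinary rule, the twin rule or the veto rule.
\end{description}
If all schools use online rules, the SPDA yields a stable matching for every order of application.
\end{theorem}

Thus, the online rules guarantee stability, and they include every class that does so and contains the ordinary, twin and veto rules.

Appendix A contains the proof. The difficulty is that failing to be online is a dynamic property: an adversary defeats the school by choosing each applicant after seeing the previous rejections. A stable matching is static and need not arise from any sequence of applications. We therefore build the adversary's whole strategy into the other schools. In any stable matching, the twin schools arrange the rejections in some order, and the rest of the market supplies the applicants that the adversary would send in response.

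For strict and acceptant rules, the two special rules are not needed. Let $|K|=q+1$. A student $r\in K$ is \textbf{lowest} in $K$ if $i\succ^{K-i-r}r$ for all $i\in K-r$. There is at most one such student, denoted by $\ell(K)$.

\begin{description}
\item[NR (No Recall)] Every set of $q+1$ students has a lowest student. Moreover, let $|X|=q$, let $r,a\notin X$ be distinct, and put $X'=X+a-\ell(X+a)$. Then $\ell(X+r)=r$ implies $\ell(X'+r)=r$.
\end{description}

\begin{theorem}
For a strict and acceptant rule, the following are equivalent.
\begin{description}
\item[(i)] The rule is online.
\item[(ii)] A stable matching exists in every market with at most $q+2$ students, one school using the rule, and at most one other school, which is ordinary and has one seat.
\item[(iii)] The rule satisfies \textbf{NR}.
\end{description}
\end{theorem}

The proof is also in Appendix A. For a fixed capacity, \textbf{NR} can be checked in polynomial time. The next result shows that, among such rules that work for a school in isolation, every violation of \textbf{NR} makes the existence problem hard.

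\begin{proposition}
Fix a strict and acceptant rule that violates \textbf{NR} but has a stable set for every $A\subseteq N$. It is NP-complete to decide whether a market has a stable matching when each school uses this rule or an ordinary rule.
\end{proposition}

Outside the strict and acceptant case, ordinary schools may fail to detect that a rule is not online.

\paragraph*{Example 2}

Let $N=\{a,b,u,v\}$ and $q=2$. Students $a$ and $b$ always rank above $u$, $v$ and $\emptyset$. Student $u$ is below $\emptyset$ with $\{v\}$, student $v$ is below $\emptyset$ with $\{u\}$, and
\[
u\sim^{\emptyset}v\succ^{\emptyset}\emptyset,\qquad
v\succ^{\{a\}}u\succ^{\{a\}}\emptyset,\qquad
u\succ^{\{b\}}v\succ^{\{b\}}\emptyset .
\]
After $u$ and $v$ apply, the school must hold exactly one of them. If it holds $u$, the arrival of $a$ forces it to recall $v$. If it holds $v$, the arrival of $b$ forces it to recall $u$. Hence the rule is not online.

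Nevertheless, if all other schools are ordinary, school-proposing deferred acceptance finds a stable matching. The school first makes offers to $a$ and $b$. If $a$ is the first to decline, it makes an offer to $u$, and then to $v$ if $u$ declines. If $b$ is the first, it approaches $v$ and then $u$ in the same way. No offer is withdrawn, and the outstanding offers are always stable for the set of students who have not declined. At the end, that set includes everyone who demands the school.

\medskip

The full model also differs in the difficulty of recognition.

\begin{theorem}
Given the table of weak orders of a rule with $q=3$, where ties and unacceptable students are allowed, it is PSPACE-complete to decide whether the conditions of Theorem 1 hold.
\end{theorem}

Proposition 1 and Theorem 3 are proved in Appendix B. Theorem 3 rules out small counterexamples in general. If every failure of Theorem 1(iii) occurred in a market of polynomial size, we could guess that market and check that all its matchings are unstable. This would imply $\mathrm{PSPACE}=\Sigma_{2}^{p}$.

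\section{Adjusted scoring rules beyond the axioms}

All rules in this section are acceptant, and $q\geq2$. The proofs are in Appendix C. The first two results concern strict rules, so by Theorem 2 every failure in them occurs with at most one additional ordinary school.

First, let there be two types $A$ and $B$. Student $i$ has a score $\sigma_{i}\in(0,1)$. If her type is $t$ and $J$ contains $x$ students of type $t$, her adjusted score is $\sigma_{i}+\alpha_{t}(x)$. Higher adjusted scores have higher priority. We allow arbitrary real functions $\alpha_{A}$ and $\alpha_{B}$. For $x=0,\ldots,q-1$, let $\delta(x)$ be the point of $[-1,1]$ nearest to
\[
\alpha_{B}(x)-\alpha_{A}(q-1-x).
\]
This is the effective advantage of type $B$ in a contest for the last seat.

\begin{proposition}
This rule is online for all populations and scores that produce no ties if and only if, for each $x=0,\ldots,q-2$,
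\[
\delta(x+1)\leq\delta(x)\quad\text{or}\quad(\delta(x),\delta(x+1))=(-1,1).
\]
\end{proposition}

Thus, a school may reward a group for reaching a critical mass, but only by switching from absolute priority for one type to absolute priority for the other. A moderate increase can destroy stability.

Second, we consider overlapping types. Each student has one value, or \textbf{trait}, for each of $m\geq1$ attributes, and every attribute has at least two possible values. The \textbf{linear scoring rule} ranks students by
\[
f_{i}(J)=\sigma_{i}-\sum_{j\in J}(\text{number of traits shared by }i\text{ and }j).
\]

\begin{theorem}
Fix the attributes and $q\geq2$. The linear scoring rule is online for all populations with distinct scores in $(0,1)$ if and only if either $m=1$, or $m=2$, both attributes are binary and $q$ is even.
\end{theorem}

The second case lies outside substitutability. With $q=2$ and one student of each of the four types, the stable sets are those of the twin rule, where students with no common trait act as twins.

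Finally, a school that accepts ties can pursue any targets.

\begin{proposition}
Let $u$ be an integer-valued function on the $q$-element subsets of $N$ that changes by at most one when one student is replaced. Suppose that, whenever $|J|=q-1$, $i\succsim^{J}j$ if and only if $u(J+i)\geq u(J+j)$. Then the rule is online.
\end{proposition}

For example, $-u(X)$ may be the largest shortfall of $X$ from integer targets for arbitrary overlapping groups. It may also be the number of replacements needed to turn $X$ into a member of an arbitrary nonempty family of ideal classes. The ties are part of the rule, and the proposition does not say that they can be broken by scores.

\section{Concluding Remarks}

The stability notion of Kitahara and Okumura (2025) supports more rules than their axioms allow, including rules with complementarities. The boundary is whether rejections can be made final. This holds relative to ordinary schools for strict and acceptant rules, and relative to ordinary, twin and veto schools in general.

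Their incentive guarantee does not extend to this boundary. Let $s$ use the twin rule. Let the one-seat ordinary schools $s_{a}$ and $s_{b}$ rank $a$ above $a'$ and $b$ above $b'$, respectively. Suppose that $a$ lists $s,s_{a}$, that $b$ lists $s,s_{b}$, and that $a'$ and $b'$ list only $s$. A stable mechanism assigns one pair, say $\{a,a'\}$, to $s$. If the true list of $a'$ is $s_{a},s$, she is unmatched in the only stable matching, so she gains by listing only $s$.

We have not characterized the rules of the full model that are compatible with ordinary schools alone. By Example 2, they form a strictly larger class than the online rules. By Theorem 1, each additional rule fails in some market once twin and veto schools are allowed.

\section*{References}

\begin{description}
\item Bando, K., Imamura, K., Kawase, Y. 2025. ``Properties of path-independent choice correspondences and their applications to efficient and stable matchings,'' arXiv:2502.09265.

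\item Bansal, V., Bhattacharya, M., Khare, O. 2026. ``Stable matching with choice correspondences: Beyond path independence,'' arXiv:2603.23038.

\item \c{C}elebi, O. 2023. ``Diversity preferences, affirmative action and choice rules,'' working paper.

\item Che, Y.-K., Kim, J., Kojima, F. 2019. ``Weak monotone comparative statics,'' working paper.

\item Chen, J., Ganian, R., Hamm, T. 2020. ``Stable matchings with diversity constraints: Affirmative action is beyond NP,'' arXiv:2001.10087.

\item Echenique, F., Mekonnen, T., Yenmez, M.B. 2026. ``Distributional preferences for market design,'' arXiv:2602.08035.

\item Erdil, A., Kumano, T. 2019. ``Efficiency and stability under substitutable priorities with ties,'' Journal of Economic Theory 184, 104950.

\item Fijalkow, N., Horn, F. 2010. ``The surprizing complexity of generalized reachability games,'' arXiv:1010.2420.

\item Gale, D., Shapley, L.S. 1962. ``College admissions and the stability of marriage,'' American Mathematical Monthly 69(1), 9--15.

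\item Gui\~{n}az\'{u}, N., Juarez, N., Manasero, P., Neme, P., Oviedo, J. 2026. ``Pseudo-substitutability: A maximal domain for pairwise stability in matching markets with contracts,'' arXiv:2604.18299.

\item Hatfield, J.W., Kojima, F. 2008. ``Matching with contracts: Comment,'' American Economic Review 98(3), 1189--1194.

\item Hatfield, J.W., Kominers, S.D., Westkamp, A. 2021. ``Stability, strategy-proofness, and cumulative offer mechanisms,'' Review of Economic Studies 88(3), 1457--1502.

\item Keller, R.M. 1974. ``Towards a theory of universal speed-independent modules,'' IEEE Transactions on Computers C-23(1), 21--33.

\item Kitahara, M., Okumura, Y. 2025. ``A stable and strategy-proof controlled school choice mechanism with integrated and flexible rules,'' arXiv preprint.

\item Kurata, R., Hamada, N., Iwasaki, A., Yokoo, M. 2017. ``Controlled school choice with soft bounds and overlapping types,'' Journal of Artificial Intelligence Research 58, 153--184.

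\item Rios, I., Bobbio, F., Carvalho, M., Torrico, A. 2024. ``Stable matching with contingent priorities,'' arXiv:2409.04914.

\item S\"{o}nmez, T., Yenmez, M.B. 2022. ``Affirmative action in India via vertical, horizontal, and overlapping reservations,'' Econometrica 90(3), 1143--1176.

\item Sotomayor, M. 1999. ``Three remarks on the many-to-many stable matching problem,'' Mathematical Social Sciences 38(1), 55--70.

\item Stockmeyer, L.J., Meyer, A.R. 1973. ``Word problems requiring exponential time,'' Proceedings of the Fifth ACM Symposium on Theory of Computing, 1--9.

\item Subramanian, A. 1994. ``A new approach to stable matching problems,'' SIAM Journal on Computing 23(4), 671--700.
\end{description}

\section*{Appendix A}

We first put the adversary's strategy into a form that reacts to one rejection at a time.

\begin{lemma}
If a rule is not online, there is a finite rooted tree whose nodes $\nu$ carry sets $R_{\nu}\subseteq A_{\nu}\subseteq N$ such that
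\begin{description}
\item[(1)] $R_{\nu}=\emptyset$ at the root;
\item[(2)] $A_{\nu}\setminus R_{\nu}$ is not stable for $A_{\nu}$;
\item[(3)] the children of $\nu$ are indexed by $r\in A_{\nu}\setminus R_{\nu}$, and the child $\nu r$ satisfies $R_{\nu r}=R_{\nu}+r$ and $A_{\nu r}\supseteq A_{\nu}$.
\end{description}
\end{lemma}

\textbf{Proof.} Consider pairs $(A,X)$ with $X\subseteq A\subseteq N$. By downward induction on $|A|$, call $(A,X)$ \textit{losing} if $X$ is not stable for $A$, or if there is $a\in N\setminus A$ such that $(A+a,X')$ is losing for all $X'\subseteq X+a$. The pair $(\emptyset,\emptyset)$ is losing. Otherwise, always moving to a pair that is not losing would define a policy.

Call $(A,X)$ \textit{doomed} if $(A,X')$ is losing for all $X'\subseteq X$. Then $(\emptyset,\emptyset)$ is doomed. If $(A,X)$ is doomed and $X$ is stable for $A$, then $(A+a,X+a)$ is doomed for some $a\notin A$. Since $N$ is finite, repeating this step leads to a doomed pair whose second set is not stable for its first. Call this pair a \textit{completion} of $(A,X)$. Completion does not change $A\setminus X$.

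Label the root with a completion of $(\emptyset,\emptyset)$. If a node has label $(A,X)$ and $r\in X$, then $(A,X-r)$ is doomed. Label the child indexed by $r$ with a completion of it. Put $A_{\nu}=A$ and $R_{\nu}=A\setminus X$ at a node with label $(A,X)$. The tree has depth at most $|N|$ and satisfies (1)--(3). \textbf{Q.E.D.}

\medskip

Next, we build logical components from schools. A \textit{signal} is a student. She is an \textit{output} of the first school on her list and an \textit{input} of the second, if there is one. She is \textit{on} if she is not assigned to her first school. Thus, a school is demanded by all its outputs and by those inputs that are on. A student who lists only a given school can also serve as an input that is always on. The following hold in every stable matching.

\begin{description}
\item[OR] A one-seat ordinary school ranks its inputs above one output. The output is on if and only if some input is on.

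\item[AND] A two-seat ordinary school ranks two inputs above one output. The output is on if and only if both inputs are on.

\item[COPY] A veto school has input $a$ and outputs $b,c$. Each output is on if and only if $a$ is on.

\item[ARBITER] A twin school has inputs $a,b$ and outputs $a',b'$. Say that it \textit{grants} $a$ if $b'$ is on, and grants $b$ if $a'$ is on. By Example 1, it grants only inputs that are on, and it grants exactly one input if any is on.
\end{description}

Using COPY schools, we can feed the value of a signal to any number of components.

\begin{lemma}
For every $k\geq1$, these components can be combined into a circuit with inputs $x_{1},\ldots,x_{k}$ and outputs $y_{1},\ldots,y_{k}$ such that, in every stable matching, $y_{j}$ is on only if $x_{j}$ is on, and exactly one output is on if any input is on.
\end{lemma}

\textbf{Proof.} For $k=1$, use an OR school. For $k>1$, apply the circuit for $k-1$ to $x_{2},\ldots,x_{k}$, obtaining $y'_{2},\ldots,y'_{k}$. Feed $x_{1}$ and the OR of $x_{2},\ldots,x_{k}$ to an arbiter. Let $y_{1}$ be on when the first input is granted. For $j\geq2$, let $y_{j}$ be the AND of $y'_{j}$ and the signal granting the second input. \textbf{Q.E.D.}

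\subsection*{Proof of Theorem 1.}

Suppose that all schools use policies in the SPDA. Since $H_{s}(h,a)\subseteq H_{s}(h)+a$, no rejected student is recalled, so each student is held by at most one school. The process ends in a matching $\mu$. Students apply in order of preference, so $D_{s}(\mu)$ is the set of students who applied to $s$. Hence $\mu$ is stable. This proves the last statement and shows that (i) implies (ii). Ordinary, twin and veto rules are online, so (ii) implies (iii).

Now let school $s$ use a rule on $N$ that is not online, and take the tree of Lemma 1. Each $i\in N$ lists three schools $g_{i},s,g'_{i}$. Here, $g_{i}$ is an OR school whose output is $i$. School $g'_{i}$ is a one-seat ordinary school that ranks $i$ above an output $\rho_{i}$. All other students are new and do not list $s$.

We define a signal $z_{\nu}$ for each node. At the root, it is always on. At each node $\nu$ with children, apply Lemma 2 to the inputs
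\[
z_{\nu}\text{ AND }\rho_{r},\qquad r\in A_{\nu}\setminus R_{\nu},
\]
and let $z_{\nu r}$ be the output corresponding to $r$. Finally, the inputs of $g_{i}$ are copies of the signals $z_{\nu}$ with $i\in A_{\nu}$.

Suppose that this market has a stable matching $\mu$. Put $A=D_{s}(\mu)$ and $R=A\setminus\mu(s)$. Student $i$ demands $g'_{i}$ exactly when $i\in R$. Thus, $\rho_{i}$ is on exactly when $i\in R$.

By Lemma 2, the nodes whose signals are on form a path from the root to some node $\nu$. Each step of the path is indexed by a student in $R$, so $R_{\nu}\subseteq R$. No child of $\nu$ is on, so $R$ is disjoint from $A_{\nu}\setminus R_{\nu}$.

Student $i$ demands $s$ exactly when some input of $g_{i}$ is on. Since the applicant sets of the nodes increase along the path, this gives $A=A_{\nu}$. As $R\subseteq A$, we obtain $R=R_{\nu}$. Therefore $\mu(s)=A_{\nu}\setminus R_{\nu}$ is not stable for $D_{s}(\mu)=A_{\nu}$, a contradiction. Hence (iii) implies (i). \textbf{Q.E.D.}

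\subsection*{Proof of Theorem 2.}

For a strict and acceptant rule, the only stable set for $A$ with $|A|\leq q$ is $A$. If $|A|>q$, then $X\subseteq A$ is stable for $A$ if and only if
\begin{equation}
|X|=q\quad\text{and}\quad\ell(X+r)=r\ \text{ for all }r\in A\setminus X. \label{low}
\end{equation}

By Theorem 1, (i) implies (ii).

Assume (ii). A market in which $q+1$ students list only the given school $s$ shows that they have a lowest student. Next, take $X,r,a,X'$ as in \textbf{NR}, with $\ell(X+r)=r$. Add a one-seat ordinary school $s'$ that ranks $r$ above $a$. The students in $X$ list only $s$, student $r$ lists $s,s'$, and student $a$ lists $s',s$. Let $\mu$ be stable.

If $r\in\mu(s)$, then $a$ is assigned to $s'$. Thus $D_{s}(\mu)=X+r$ and $\mu(s)=X$, a contradiction. Hence $r$ demands $s'$ and is assigned to it, so $D_{s}(\mu)=X+r+a$. The set $\mu(s)$ omits $r$, so it is also stable for $X+a$ and equals $X'$. By (\ref{low}), $\ell(X'+r)=r$. This proves (iii).

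Assume (iii). Hold the first $q$ applicants. Afterwards, when $a$ applies and $X$ is held, reject $j=\ell(X+a)$. The new set $X'$ satisfies $\ell(X'+j)=j$. By induction and \textbf{NR}, it also satisfies $\ell(X'+r)=r$ for every previously rejected $r$. By (\ref{low}), this is a policy. \textbf{Q.E.D.}

\section*{Appendix B}

\subsection*{Proof of Proposition 1.}

Stability can be checked in polynomial time, so the problem is in NP. By assumption and (\ref{low}), lowest students exist, so \textbf{NR} fails at some $X,r,a$. Every stable set for $X+r+a$ contains $r$. Indeed, a stable set omitting $r$ would equal $X'$ and give $\ell(X'+r)=r$.

Form a component from a school $s$ using the rule and a two-seat ordinary school $c$. Its input is $a$, who lists $s,c$ after her first school. The students in $X$ list $s,c$. Student $r$ is an output of $s$. School $c$ has two outputs, which it ranks last.

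If $a$ is off, $s$ holds $X$, so $r$ is on and both outputs of $c$ are off. If $a$ is on, $s$ holds $r$ and rejects exactly two members of $X+a$, who fill $c$. Then $r$ is off and both outputs of $c$ are on. The component therefore produces the negation of its input and two copies of it.

Together with AND and OR schools, this implements any Boolean circuit, including feedback. We put a one-input OR school on each connection, so that nobody lists a school twice. Every component has stable sets for all input values. Hence the market has a stable matching if and only if the signals can be given consistent values.

Given an instance of satisfiability, create each variable by feeding one copy output of a component back to its input. Both values are consistent, and the other copy output carries the variable. Compute the value $y$ of the formula, and add a signal $w$ defined by $w=\neg w\wedge\neg y$. Consistent values exist exactly when the formula is satisfiable. \textbf{Q.E.D.}

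\subsection*{Proof of Theorem 3.}

A rule is online exactly when $(\emptyset,\emptyset)$ is not losing in the sense of the proof of Lemma 1. That recursion has depth at most $|N|$, so the problem is in PSPACE.

We reduce from the PSPACE-complete problem of deciding the truth of
\[
Q_{1}x_{1}\cdots Q_{n}x_{n}\,(c_{1}\wedge\cdots\wedge c_{p}),\qquad n,p\geq1,
\]
where each $Q_{k}$ is $\exists$ or $\forall$ and each $c_{j}$ is a clause (Stockmeyer and Meyer, 1973). We construct a rule that is online if and only if the formula is false. This suffices because PSPACE is closed under complement.

\medskip

\textbf{Step 1: A rule from a graph.} Take a graph on $N$ and, for each edge $e$, a set $B(e)\subseteq N\setminus e$ of \textit{blockers}. Pairs that are not edges have no blockers. For $|J|\leq1$, let all students be tied above $\emptyset$. For $|J|=2$, let the students in $B(J)$ be tied above $\emptyset$, and the others be tied below it.

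Suppose that every triple contains a pair that is not blocked by the third student. Then no triple satisfies (S1). If $|A|\geq2$, sets of size at most one violate (S3). Therefore, the stable sets for such an $A$ are exactly the pairs in $A$ that have no blocker in $A$. In particular, a school holding a non-edge can keep it forever.

\medskip

\textbf{Step 2: The graph.} Start with an edge $\{o,o'\}$ whose ends have depths $0$ and $1$. To \textit{extend} an edge $\{u,v\}$, where $v$ is deeper, add a student $w$ whose depth is one more than that of $v$, and join her to $u$ and $v$. The edge $\{u,v\}$ is the \textit{entry} of the new triangle, and $w$ becomes one of its blockers. There are two kinds of extension.

\begin{description}
\item[Plain] The only \textit{exit} is $\{v,w\}$, and $v$ becomes a blocker of $\{u,w\}$.
\item[Branching] Both $\{v,w\}$ and $\{u,w\}$ are exits.
\end{description}

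A \textit{lane} is a sequence of four plain extensions, each after the first extending the previous exit.

Make one plain extension of $\{o,o'\}$, called the \textit{initial} triangle, and let its exit be the current edge. Process $k=1,\ldots,n$ as follows. If $Q_{k}=\exists$, attach two lanes to the current edge. If $Q_{k}=\forall$, make a branching extension and attach one lane to each exit. In both cases, name the first new students of the two lanes $x_{k}$ and $\neg x_{k}$. Identify the third new students of the two lanes, and also the fourth. The common last exit becomes the current edge.

Then make $p$ successive branching extensions, the first extending the current edge and each later one extending an exit of its predecessor. Call these triangles \textit{final}. They leave $p+1$ exits unextended, which we call \textit{terminal}. A terminal exit of the first final triangle gets the blocker $o$. The other $p$ get as blockers the literals of $c_{1},\ldots,c_{p}$, respectively.

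The only triangles in the graph are those created by extensions. The identifications create no others, because the first two new students of one lane are not adjacent to those of the other. We also have the following facts.

\begin{itemize}
\item Every exit contains the deepest student of its triangle.
\item The blockers of a non-terminal exit are deeper than both of its ends.
\item Student $o$ lies only in the initial triangle, and no final triangle contains a literal.
\end{itemize}

Thus, an exit is never blocked by the third student of a triangle of which it is an exit, and Step 1 applies. The rule has polynomial size.

\medskip

\textbf{Step 3: The formula is true.} Let $o$ and $o'$ apply first. Afterwards, send the new student of a triangle whose entry is the held pair. At an existential variable, choose the lane by a winning strategy for the existential player.

The entry is now blocked, and so is the edge $\{u,w\}$ of a plain triangle. Hence any policy must move to an exit. Its choices at branching triangles set the universal variables. When the final triangles are reached, $o$ has applied, and so has a literal of every clause. All terminal exits are blocked, so no stable set is available at the last triangle. The rule is not online.

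\medskip

\textbf{Step 4: The formula is false.} The school holds the first two applicants. Whenever the held students and the newcomer include a non-edge, it keeps that pair forever. It remains to consider histories in which these three students always form a triangle. The school keeps its pair if that pair is an exit of the triangle, and otherwise moves to an exit. When moving in a final triangle, it takes an unblocked terminal exit if there is one, and otherwise the non-terminal exit.

Keeping an exit preserves stability by Step 2. From the third application on, the held pair is an exit containing a deepest applicant. Hence every move to a non-terminal exit also gives a stable set. We need only show that the school meets an unblocked terminal exit no later than the last triangle. There are three cases, according to the triangle formed by the first three applicants.

If it is a final triangle, so are all later ones. Neither $o$ nor a literal applies, and every terminal exit is unblocked.

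If it is neither initial nor final, the initial triangle never occurs, so $o$ does not apply. The school chooses arbitrarily at universal variables. The first final triangle has an unblocked terminal exit.

If it is the initial triangle, the school passes through the variables in order. At universal variables, it follows a winning strategy for the universal player. A newcomer can fail to advance the school only where two lanes share their last exit. She is then the second student of the unused lane, who is not a literal. Thus, the literals that apply are exactly those on the school's route. They form an assignment that falsifies some clause, and the terminal exit of that clause is unblocked.

In each case, the school has a policy. \textbf{Q.E.D.}

\section*{Appendix C}

\subsection*{Proof of Proposition 2.}

Consider $q+1$ students, of whom $y$ have type $B$. If both types are present, the lowest student has the smallest score after $\delta(y-1)$ is added to the scores of type $B$. If only one type is present, she has the smallest score. Thus, lowest students exist.

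Assume the stated condition. Take $X,r,a$ as in \textbf{NR}, and let $Z=X+r+a$ contain $y$ students of type $B$. The stable sets for subsets of $Z$ depend on $\delta$ only through $\delta(y-2)$ and $\delta(y-1)$. If at most one of these is defined, or if $\delta(y-1)\leq\delta(y-2)$, the same stable sets arise from a non-increasing bonus for $B$ and a constant bonus for $A$. By Remark 1 and Theorem 2, \textbf{NR} holds on $Z$.

Otherwise, $(\delta(y-2),\delta(y-1))=(-1,1)$. For every $i\in Z$, $\ell(Z-i)$ is then the lowest-scoring student of the type of $i$ in $Z-i$. If $r=\ell(Z-a)$ and $j=\ell(Z-r)$, then $r$ and $j$ are the two lowest-scoring students of the type of $a$. Hence $\ell(Z-j)=r$, as \textbf{NR} requires.

Conversely, suppose that the condition fails at $x$. Exchanging the types if necessary, we may assume $-1<\delta(x)<\delta(x+1)$. Choose $t$ with $t$ and $t-\delta(x)$ in $(0,1)$, and a small $\varepsilon>0$. Let $X$ have $x$ students of type $B$, and $q-x\geq2$ students of type $A$ with scores in $(t,t+\varepsilon)$. Let $r$ and $a$ have type $B$. Give $r$ the score $t-\delta(x)-\varepsilon$, and all other type $B$ students scores above $t-\delta(x)+\varepsilon$. The scores can be chosen to avoid ties.

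Then $\ell(X+r)=r$, and $\ell(X+a)$ has type $A$. In $X'+r$, the advantage of type $B$ is $\delta(x+1)$. If $2\varepsilon<\delta(x+1)-\delta(x)$, student $r$ outranks the remaining type $A$ students. Thus, \textbf{NR} fails. \textbf{Q.E.D.}

\subsection*{Proof of Theorem 4.}

For $i\in K$, let $c_{K}(i)$ be the sum, over the traits of $i$, of the number of members of $K$ with that trait. For distinct $i,j\in K$,
\[
f_{i}(K-i-j)-f_{j}(K-i-j)=(\sigma_{i}-c_{K}(i))-(\sigma_{j}-c_{K}(j)).
\]
Hence $\ell(K)$ exists and is the lowest-scoring student among those maximizing $c_{K}$.

For $m=1$, the rule is online by Remark 1. Let there be two binary attributes, and let $q$ be even. In a set of $q+1$ students, each attribute has a strict majority, and the two majorities intersect. The lowest student is therefore the lowest-scoring student with both majority traits. Consequently, $\ell(X+r)=r$ if and only if

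\begin{description}
\item[(a)] each trait of $r$ is held by at least $q/2$ members of $X$, and
\item[(b)] every member of $X$ with both traits of $r$ scores above $r$.
\end{description}

Assume (a) and (b), and let $j=\ell(X+a)$. Each trait of $j$ is held by at least $q/2+1$ members of $X+a$, so (a) holds for $X'=X+a-j$. Condition (b) could fail for $X'$ only if $a$ has both traits of $r$ and scores below $r$. In that case, (a) and (b) give $j=a$, so $X'=X$. Thus, \textbf{NR} holds.

For the converse, write types as strings of traits, and hold unused attributes constant. Every remaining case is covered by one of the following, with $k\geq1$.

\medskip

\textbf{Case 1: $m\geq2$ and $q=2k+1$.} Let $X$ have $k+1$ students of type $00$ and $k$ of type $11$. Let $r$ have type $01$ and $a$ have type $10$. Scores increase in the order $11$, $r$, $00$, $a$. In $X+r$, the maximizers of $c$ are $r$ and type $00$, so $r$ is lowest. In $X+a$, they are $a$ and type $00$, so a student of type $00$ is lowest. In $X'+r$, every trait occurs $k+1$ times, so a student of type $11$ is lowest.

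\medskip

\textbf{Case 2: $m\geq2$, some attribute has at least three values, and $q=2k$.} Let $X$ have $k$ students of each of the types $00$ and $11$. Let $r$ have type $01$ and $a$ have type $12$, both scoring above all of $X$. In $X+r$, student $r$ is the only maximizer of $c$. In $X+a$, the values for $00$, $11$ and $a$ are $2k$, $2k+1$ and $k+2$, so a student of type $11$ is lowest. In $X'+r$, both $r$ and type $00$ have value $2k+1$, so $r$ is not lowest.

\medskip

\textbf{Case 3: $m\geq3$ and $q=2k$.} Let $X$ have $k$ students of each of the types $000$ and $110$. Let $r$ have type $100$ and $a$ have type $011$. Give type $110$ the lowest scores. In $X+r$, student $r$ is the only maximizer of $c$. In $X+a$, the members of $X$ have value $4k+1$ and $a$ has value $2k+3$, so a student of type $110$ is lowest. In $X'+r$, type $000$ has value $4k+2$ and $r$ has value $4k+1$, so $r$ is not lowest.

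\medskip

In each case, \textbf{NR} fails, and the rule is not online by Theorem 2. \textbf{Q.E.D.}

\end{document}
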